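\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cD}{\mathcal D}

\begin{document}

\begin{center}
\Large\bf Optimal distance-based classifier for high-dimensional data with arbitrary eigenvalues
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study two-class classification of high-dimensional data without a model for the eigenvalues.
We project the data onto a space spanned by differences of block means and fit Fisher's rule to a held-out sample.
We bound the error rates for arbitrary means and covariance matrices, using no moment beyond the second.
The classifier is consistent whenever the theorem of Aoshima and Yata (2019) for strongly spiked eigenvalues applies.
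It also tolerates spikes of any size and multiplicity, in number proportional to the sample size.
We extend their asymptotic normality to a growing number of arbitrary spikes.
Finally, for Gaussian populations with a common covariance matrix, we give lower bounds for all distance-based classifiers.
For regular tail eigenvalues these yield a necessary and sufficient condition for consistency, and show that the normal limit cannot be improved.
\end{abstract}

\section{Introduction}

In gene expression studies and similar fields, the number $p$ of variables far exceeds the number of observations.
One speaks of high-dimension, low-sample-size (HDLSS) data.
Let $\pi_1$ and $\pi_2$ be populations on $\mathbb R^p$ with unknown means $\mu_i$ and unknown, possibly different, covariance matrices $\Sigma_i$.
We observe independent random samples $x_{i1},\dots,x_{in_i}$ from $\pi_i$, and must allocate a further independent observation $x_0$.
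Put $n=\min\{n_1,n_2\}\ge4$ and $N=n_1+n_2$.
With the sample means $\bar x_i$ and sample covariance matrices $S_i$, distance-based discriminant analysis (DBDA) uses the sign of
\[
\Big(x_0-\frac{\bar x_1+\bar x_2}{2}\Big)^T(\bar x_2-\bar x_1)-\frac{\tr S_1}{2n_1}+\frac{\tr S_2}{2n_2}. \tag{1}
\]
See Chan and Hall (2009) and Aoshima and Yata (2014).
We write $e(i)$ for the probability of misclassification when $x_0\in\pi_i$, and call a classifier consistent if
\[
e(1)+e(2)\to0 . \tag{2}
\]

A few large eigenvalues can ruin DBDA.
Aoshima and Yata (2019) treated the strongly spiked eigenvalue (SSE) model, in which the largest eigenvalue of $\Sigma_i$ is of order $\{\tr(\Sigma_i^2)\}^{1/2}$.
Their transformed DBDA (T-DBDA) estimates the leading eigenvectors and removes them.
They proved its consistency and asymptotic normality for a fixed number of well separated spikes.
The spikes must not be too large, and the means must be nearly orthogonal to them.

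Ishii et al.\ (2022) carried the transformation over to a quadratic classifier, and Nakayama (2026) gave a spike-corrected support vector machine. In both the number of spikes is fixed.
Chang et al.\ (2021) and Kim et al.\ (2022) obtained perfect classification by data piling in spiked models with fixed sample sizes.
Bing and Wegkamp (2023) analyzed least squares on principal components in latent factor models.
Minsker et al.\ (2021) gave minimax bounds for Gaussian mixtures, with the worst case taken over the direction of the mean.

The closest result for general eigenvalues is that of Tsigler et al.\ (2025), who studied ridge regression with a common covariance matrix.
For independent sub-Gaussian coordinates, their bounds already reach the effective regularization $(\Psi_k/k)^{1/2}$ that appears below, with $k$ proportional to $n$.
This needs a ridge parameter, possibly negative, that is matched to the spectrum, and it rests on concentration of the Gram matrix of the tail coordinates.
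Our consistency theorem needs neither, and our lower bounds are not restricted to ridge rules or to linear rules.

Let $\mu=\mu_2-\mu_1$ and $\Sigma=(\Sigma_1+\Sigma_2)/2$.
Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $h_j$, and put $\lambda_j=0$ for $j>p$.
For $\rho>0$ define
\[
\Gamma(\rho)=a+\frac{b^2}{1+a},\qquad
a=\sum_{j=1}^p\frac{\lambda_j(\mu^Th_j)^2}{\lambda_j^2+\rho^2},\qquad
b=\sum_{j=1}^p\frac{\rho\,(\mu^Th_j)^2}{\lambda_j^2+\rho^2}. \tag{3}
\]
Roughly, $a$ is the squared Mahalanobis distance along eigenvalues above $\rho$, and $\rho b$ is the squared Euclidean distance along those below $\rho$.
Put $\Gamma(0)=\lim_{\rho\downarrow0}\Gamma(\rho)$,
\[
\Psi_k=\sum_{j>k}\lambda_j^2\quad(k\ge0)\qquad\text{and}\qquad \Gamma_k=\Gamma\{(\Psi_k/k)^{1/2}\}\quad(k\ge1).
\]

In this paper we construct a classifier that estimates no eigenvalue or eigenvector.
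It is consistent whenever $\Gamma_{\lfloor c_1n\rfloor}\to\infty$, where $c_1>0$ is a constant.
This holds for unequal covariance matrices and heavy tails.
For Gaussian populations with $\Sigma_1=\Sigma_2$, we show that for all $\mu$ and $\Sigma$, and all $n$ larger than an absolute constant,
\[
c\exp(-2\Gamma_{4N})\ \le\ \inf\{e(1)+e(2)\}\ \le\ K\exp\big(-c\min\{\Gamma_{\lfloor c_1n\rfloor},\,n\}\big). \tag{4}
\]
Here $c,c_1,K$ are absolute constants, and the infimum is over all classifiers that depend on the data through pairwise distances.
The new classifier attains the upper bound.

Several ingredients are borrowed.
Combining classifiers on held-out data is the stacking of Wolpert (1992).
Inner products with an independent sample appear in Balcan et al.\ (2006) and in the cross-data-matrix method of Yata and Aoshima (2010).
Lemma 1 follows the small-ball method of Koltchinskii and Mendelson (2015).
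Lemma 2 is a non-Gaussian relative of the bounds of Halko et al.\ (2011) for random range finders and of Hinrichs et al.\ (2021) for random sections of ellipsoids.
Lemma 3 uses the integration by parts familiar from work on Gaussian polynomials; see Bogachev et al.\ (2018).

Section 2 recalls the results on T-DBDA.
Section 3 introduces the new classifier and gives its consistency and asymptotic normality.
Section 4 gives the lower bounds.
Section 5 compares the two classifiers, and Section 6 contains the proofs.

\section{Distance-based classifier for the SSE model}

This section summarizes the results that we improve.
Let $\lambda_{i(1)}\ge\dots\ge\lambda_{i(p)}$ and $h_{i(s)}$ be the eigenvalues and eigenvectors of $\Sigma_i$.
Write $x_{ij}=\mu_i+\sum_s\lambda_{i(s)}^{1/2}z_sh_{i(s)}$ with standardized, uncorrelated $z_s$.
Given integers $k_i$, let
\begin{gather*}
P_i=\sum_{s\le k_i}h_{i(s)}h_{i(s)}^T,\qquad A_i=I-P_i,\qquad A_*=(A_1+A_2)/2,\\
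\Sigma_{i,A}=A_i\Sigma_iA_i,\qquad \Sigma_{i,A*}=A_*\Sigma_iA_*,\qquad \mu_A=A_2\mu_2-A_1\mu_1,\\
\Delta_A=\|\mu_A\|^2,\qquad
\delta_{oi,A}^2=\sum_{l=1}^2\Big\{\frac{\tr(\Sigma_{i,A*}\Sigma_{l,A})}{n_l}+\frac{\tr(\Sigma_{l,A}^2)}{2n_l(n_l-1)}\Big\}.
\end{gather*}
T-DBDA uses the sign of an estimate of
\[
W_A(x_0)=x_0^TA_*(A_2\bar x_2-A_1\bar x_1)+U_1-U_2,\qquad
U_i=\sum_{j<j'}\frac{x_{ij}^TA_ix_{ij'}}{n_i(n_i-1)}. \tag{5}
\]
Aoshima and Yata (2019) made two basic assumptions for $i=1,2$.
\begin{description}
\item[(A-i)] The $E(z_s^4)$ are uniformly bounded. Also $E(z_s^2z_t^2)=1$ and $E(z_sz_tz_u)=E(z_sz_tz_uz_v)=0$ whenever $s\ne t,u,v$.
\item[(M-i)] The integer $k_i\ge1$ is fixed, $\liminf\lambda_{i(s)}/\lambda_{i(s+1)}>1$ for $s<k_i$, $\tr(\Sigma_{i,A}^2)=O(\lambda_{i(k_i)}^2)$, and $\lambda_{i(k_i+1)}^2=o\{\tr(\Sigma_{i,A}^2)\}$.
\end{description}
They also used nine further conditions, labelled (C-i) to (C-ix) in their paper.
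With $\Phi$ the standard normal distribution function, their Theorems 5 and 6 give the following.

\begin{theorem}[Aoshima and Yata, 2019]
Let (A-i), (M-i), (C-vi) and (C-vii) hold as $p,n\to\infty$.

(a) Under (C-i) to (C-iii) and (C-viii), T-DBDA is consistent.

(b) Under (C-iv), (C-v) and (C-ix), its statistic is asymptotically normal and $e(i)=\Phi\{-\Delta_A/(2\delta_{oi,A})\}+o(1)$.
\end{theorem}

For the comparison we need only the following parts of the nine conditions, in which $i,l=1,2$.
Here and below, $\|\cdot\|$ is the Euclidean or the operator norm.
\begin{description}
\item[(AY-i)] $\sum_{s\le k_i}h_{i(s)}^T\Sigma_lh_{i(s)}/\lambda_{i(s)}=O(1)$ and $\sum_{s\le k_i}(\mu_l^Th_{i(s)})^2/\lambda_{i(s)}=O(1/n_i)$.
\item[(AY-ii)] $\mu_A^T\Sigma_{i,A*}\mu_A=o(\Delta_A^2)$, \ $\tr(\Sigma_{i,A*}\Sigma_{l,A})=o(n_l\Delta_A^2)$, \ $\mu_i^T(A_1-A_2)\mu_A=o(\Delta_A)$ and $\lambda_{i(1)}=o(n\Delta_A)$.
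\item[(AY-iii)] $\mu_A^T\Sigma_{i,A*}\mu_A=o(\delta_{oi,A}^2)$ and $\mu_i^T(A_1-A_2)\mu_A=o(\delta_{oi,A})$. The traces $\tr(\Sigma_{i,A}\Sigma_{l,A})$ are all of the same order, and $\|\Sigma_{i,A*}^{1/2}\Sigma_{l,A}\Sigma_{i,A*}^{1/2}\|=o\{\tr(\Sigma_{i,A*}\Sigma_{l,A})\}$.
\end{description}
The hypotheses of Theorem 1(a) include (AY-i) and (AY-ii).
Those of Theorem 1(b) include (AY-i) and (AY-iii).

\section{Distance-based classifier without estimating eigenstructures}

From now on (M-i) is dropped.
For a positive-semidefinite matrix $M$, let $\|v\|_M^2=v^TMv$, and let $\tr_k(M)$ be the sum of the eigenvalues of $M$ other than the $k$ largest.
In place of (A-i) we use one of the following, for $i=1,2$ and fixed positive constants $\kappa,\nu$.
\begin{description}
\item[(B-i)] $E|v^T(x_{ij}-\mu_i)|\ge\kappa\|v\|_{\Sigma_i}$ for all $v$.
\item[(B-ii)] $\Var\{(x_{ij}-\mu_i)^TM(x_{ij}-\mu_i)\}\le\nu\tr\{(M\Sigma_i)^2\}$ for all symmetric $M$.
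\item[(B-iii)] $E\exp\{v^T(x_{ij}-\mu_i)\}\le\exp(\nu\|v\|_{\Sigma_i}^2/2)$ for all $v$.
\end{description}
Expanding the variance shows that (A-i) implies (B-ii).
Each of (B-ii) and (B-iii) bounds the kurtosis of all linear forms, and so implies (B-i) by H\"older's inequality.
Condition (B-i) also holds for multivariate $t$ distributions with more than two degrees of freedom, and for Gaussian mixtures whose weights are bounded below.

The letters $c$ and $K$ denote positive constants that may change from line to line.
In finite-sample statements all constants depend only on $\kappa$ or $\nu$.
Limits are taken as $n\to\infty$, and all other quantities may depend on $n$.

\subsection{Data transformation}

Choose positive integers $r$ and $m$ with $r+m\le n/2$.
Set aside the last $m$ observations from each $\pi_i$, and call them $x_{i1}',\dots,x_{im}'$.
From the rest, form $r$ disjoint blocks of length $\ell_i=\lfloor(n_i-m)/r\rfloor$, with means $\bar x_{i,1},\dots,\bar x_{i,r}$.
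Then $n_i/2\le r\ell_i\le n_i$. Put
\[
d=\frac1r\sum_{s=1}^r(\bar x_{2,s}-\bar x_{1,s}),\qquad
\cD_0=\operatorname{span}\{\bar x_{i,s}-\bar x_{i,1}: i\le2,\ s\le r\},\qquad
\cD=\mathbb Rd+\cD_0 .
\]
We transform the data by projecting onto $\cD$, whose dimension is less than $2r$.
On the held-out sample we then fit
\[
\widetilde W(x)=\hat t+\hat w^Tx,\qquad
(\hat t,\hat w)=\mathop{\rm argmin}_{t\in\mathbb R,\ w\in\cD}\ \sum_{i=1}^2\sum_{j=1}^m\{(-1)^i-t-w^Tx_{ij}'\}^2, \tag{6}
\]
taking the shortest $\hat w$ in case of a tie.
The rule allocates $x_0$ to $\pi_1$ exactly when $\widetilde W(x_0)<0$.
It is Fisher's rule for the transformed data.
Since it combines the DBDA directions of the blocks, we call it stacked DBDA (S-DBDA).
It is invariant under rigid motions, so it depends on the data only through pairwise distances.

\subsection{Consistency of the classifier (6)}

For an integer $k\ge0$, let $\psi_i=\tr_k(\Sigma^{1/2}\Sigma_i\Sigma^{1/2})$ and $\omega_k=\psi_1/n_1+\psi_2/n_2$.
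With the convention $0/0=0$, define
\[
D_k=\sup_{\alpha\in\mathbb R,\ u\in\mathbb R^p}\ \frac{(\mu^Tw)^2}{\|w\|_\Sigma^2+\omega_k\alpha^2+\Psi_k\|u\|^2/r},
\qquad\text{where } w=\alpha\mu+\Sigma^{1/2}u. \tag{7}
\]
The integer $k$ enters only the analysis. The classifier does not use it.

\begin{theorem}
Assume (B-i). There is a constant $c_0\in(0,1)$ such that, whenever
\[
k+2\le c_0r\qquad\text{and}\qquad r\le c_0m, \tag{8}
\]
S-DBDA satisfies, for all $p$, $\mu_1$, $\mu_2$, $\Sigma_1$ and $\Sigma_2$,
\[
e(1)+e(2)\le K/D_k+Ke^{-cr}.
\]
Under (B-iii), the term $K/D_k$ can be replaced by $K\exp(-cD_k)$.
\end{theorem}

The next result connects (7) with the closed form (3).

\begin{proposition}
For $\rho>0$, and with $w=\alpha\mu+\Sigma^{1/2}u$,
\[
\Gamma(\rho)=\max_{\alpha,u}\frac{(\mu^Tw)^2}{\|w\|_\Sigma^2+\rho^2(\alpha^2+\|u\|^2)}. \tag{9}
\]
Hence $\Gamma(\rho)\le\Gamma(\rho/t)\le t^2\Gamma(\rho)$ for $t\ge1$.
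Moreover, $S=\mu^T(\Sigma+\rho I)^{-1}\mu$ satisfies $S/2-1\le\Gamma(\rho)\le2S+4S^2$.
\end{proposition}

Since $\Sigma_i\preceq2\Sigma$, we have $\psi_i\le2\Psi_k$ and $\omega_k\le2\Psi_k/r$.
Thus $D_k\ge\Gamma_k/2$ for $1\le k\le r$.
Now choose
\[
m=\lfloor n/4\rfloor\qquad\text{and}\qquad r=\lfloor c_0m\rfloor. \tag{10}
\]
With $c_1=c_0^2/8$, the integer $k=\lfloor c_1n\rfloor$ satisfies (8) for large $n$. This gives the following.

\begin{corollary}
Assume (B-i) and use (10). For all $n$ larger than a constant,
\[
e(1)+e(2)\le K/\Gamma_{\lfloor c_1n\rfloor}+Ke^{-cn}.
\]
Under (B-iii), $e(1)+e(2)\le K\exp(-c\min\{\Gamma_{\lfloor c_1n\rfloor},n\})$.
\end{corollary}

\begin{remark}
Taking $k=0$ and $u=0$ in (7) gives $D_0\ge\|\mu\|^4/\{\mu^T\Sigma\mu+\sum_i\tr(\Sigma\Sigma_i)/n_i\}$.
So S-DBDA also retains the usual guarantee for DBDA, up to the term $Ke^{-cr}$.
One need not decide in advance whether the SSE model holds.
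\end{remark}

\subsection{Asymptotic normality of the classifier (6)}

Let $A=\sum_{j>k}h_jh_j^T$ and $\delta_i^2=\sum_{l=1}^2\tr(A\Sigma_iA\Sigma_l)/n_l$.
We suppose that $\Psi_k>0$ and use the following conditions.
\begin{description}
\item[(N-i)] $(k+1)/r\to0$, \ $r/m\to0$ and $m/n\to0$.
\item[(N-ii)] $(r\log r)\lambda_{k+1}^2/\Psi_k\to0$, and $\liminf\tr(A\Sigma_iA\Sigma_l)/\Psi_k>0$ for $i,l=1,2$.
\item[(N-iii)] $\mu=w_0+\Sigma^{1/2}u_0$, where $\|w_0\|_\Sigma^2=o(\Psi_k/n)$ and $\|u_0\|^2=o(r/n)$. The number $\Delta_0=\mu^Tw_0$ satisfies $\liminf\Delta_0/\delta_1>0$.
\end{description}

\begin{theorem}
Assume (B-ii) and (N-i) to (N-iii).
With probability tending to one there is a unique $\hat\alpha$ such that $\hat w\in\hat\alpha d+\cD_0$, and $\hat\alpha>0$.
When $x_0\in\pi_i$,
\[
\frac{\widetilde W(x_0)/\hat\alpha-(-1)^i\Delta_0/2}{\delta_i}
\]
converges in distribution to $N(0,1)$. Consequently S-DBDA satisfies
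\[
e(i)=\Phi\{-\Delta_0/(2\delta_i)\}+o(1),\qquad i=1,2. \tag{11}
\]
\end{theorem}

\begin{remark}
The simplest choice is $w_0=A\mu$, for which $\Delta_0=\|A\mu\|^2$.
Then $\|u_0\|^2=\sum_{j\le k}(\mu^Th_j)^2/\lambda_j$ may be $o(r/n)$, while (AY-i) asks for $O(1/n)$.
No upper bound or gap is imposed on $\lambda_1,\dots,\lambda_k$, and $k$ may diverge.
The last part of (N-iii) excludes only the case in which (11) would be no better than a coin toss.
\end{remark}

\section{Lower bounds for distance-based classifiers}

In this section $\pi_i=N_p(\mu_i,\Sigma)$ for $i=1,2$.
We call a classifier distance-based if it depends on $x_0$ and the labelled training data only through their pairwise distances.
It may be nonlinear or randomized, and it may be designed with knowledge of $\mu_1,\mu_2$ and $\Sigma$.

\begin{theorem}
There is an absolute constant $c>0$ such that, for all $\mu_1,\mu_2$ and $\Sigma$, every distance-based classifier satisfies
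\[
e(1)+e(2)\ge c\exp(-2\Gamma_{4N}).
\]
\end{theorem}

Theorem 4 and Corollary 1 give (4).
If $N=O(n)$ and $\Psi_{\lfloor c_1n\rfloor}=O(\Psi_{4N})$, then $\Gamma_{\lfloor c_1n\rfloor}$, $\Gamma_n$ and $\Gamma_{4N}$ are of the same order by Proposition 1.
The last part of that proposition then yields an exact criterion.

\begin{corollary}
Assume $N=O(n)$, $\Psi_{4N}>0$ and $\Psi_{\lfloor c_1n\rfloor}=O(\Psi_{4N})$.
A consistent distance-based classifier exists if and only if
\[
\sum_{j=1}^p\frac{(\mu^Th_j)^2}{\lambda_j+(\Psi_n/n)^{1/2}}\to\infty. \tag{12}
\]
In that case S-DBDA with (10) is consistent.
\end{corollary}

For example, let $N=O(n)$ and $p\ge5N$.
The assumption on $\Psi$ holds if the first $o(n)$ eigenvalues are arbitrary and the others are of order $j^{-\beta}$ for a fixed $\beta\ge0$.

In the HDLSS setting the constant in (11) is also optimal.

\begin{theorem}
Assume (N-i) to (N-iii), $N=O(n)$ and $n\lambda_{k+1}^2/\Psi_k\to0$.
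Then $\delta_1=\delta_2$, and every distance-based classifier satisfies
\[
e(1)+e(2)\ge2\Phi\{-\Delta_0/(2\delta_1)\}-o(1).
\]
\end{theorem}

\begin{remark}
Theorem 4 is also a minimax bound over all classifiers when the orientation of the populations is unknown.
Its proof takes $\mu_2=-\mu_1$, and uses only that the rule sees $x_0$ through $\|x_0\|$ and the $x_{ij}^Tx_0$.
Any classifier acquires this property if all the data are first multiplied by a uniformly random orthogonal matrix.
So for any classifier there is an orthogonal $O$ such that the bound holds for the populations $N_p(\pm O\mu/2,O\Sigma O^T)$.
\end{remark}

\begin{remark}
We claim no lower bound when $\Sigma_1\ne\Sigma_2$, since the difference of the covariance matrices then carries information.
The constants in (4) are not sharp.
Note also that (4) uses the choice (10), whereas (11) uses smaller $r$ and $m$. Theorem 2 covers both choices.
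\end{remark}

\section{Performance of S-DBDA for the SSE model}

\subsection{Comparison with T-DBDA}

The next result shows that Theorems 2 and 3 cover the setting of Theorem 1.

\begin{proposition}
Assume (A-i), (M-i) and (AY-i), and let $k=k_1+k_2$.

(a) Under (AY-ii) and (10), we have $D_k\to\infty$, so that S-DBDA is consistent.

(b) Assume (AY-iii) and $\liminf\Delta_A/\delta_{o1,A}>0$.
Let $r\to\infty$ slowly enough, and let $m=\lfloor(rn)^{1/2}\rfloor$.
Then (N-i) to (N-iii) hold, with $\delta_i/\delta_{oi,A}\to1$ and $\Delta_0=\Delta_A+o(\delta_i)$.
Thus S-DBDA has the limiting error rates of Theorem 1(b).
\end{proposition}

\subsection{Examples}

First, let the eigenvalues of both $\Sigma_i$ be bounded away from zero.
Let them be bounded above apart from $k=o(n)$ spikes in total, and let $p\ge n$.
Write $\mu_\perp$ for the component of $\mu$ orthogonal to all the spiked eigenvectors.
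Then $\Psi_k=O(p)$, and Schwarz's inequality gives
\[
\mu^T(\Sigma+\rho I)^{-1}\mu\ge\frac{\|\mu_\perp\|^4}{\|\mu_\perp\|_\Sigma^2+\rho\|\mu_\perp\|^2}\ge\frac{\|\mu_\perp\|^2}{O(1)+\rho}.
\]
Under (B-i), S-DBDA with (10) is therefore consistent as soon as $n\|\mu_\perp\|^4/p\to\infty$.
This is the condition for DBDA when there are no spikes at all.
The sizes and directions of the spikes, and the rest of $\mu$, are arbitrary.
If $k=o(n/\log^2n)$, then (N-i) and (N-ii) hold with $m=\lfloor n/\log n\rfloor$ and $r=\lfloor n/\log^2n\rfloor$.

Next, we show that (5) can fail in this model even when the eigenvectors are known.
Let $\iota_j$ be the $j$-th coordinate vector. Take Gaussian populations with
\[
\Sigma_i=I+(p-1)\iota_i\iota_i^T,\qquad \mu_1=0,\qquad
\mu_2=\iota_1+\sum_{j=3}^{\lceil p^{2/5}\rceil+2}\iota_j,\qquad n_1=n_2=\lceil p^{1/2}\rceil .
\]
Then (A-i) and (M-i) hold with $k_1=k_2=1$.
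Let $x_0\in\pi_1$.
Given the training data, the first term of (5) is centered normal with variance at least $p(\iota_1^T\bar x_2)^2/4=p\{1+o_P(1)\}/4$.
Since $U_1-U_2=O_P(p^{2/5})$, the rule (5) has $e(1)\to1/2$.
In contrast, for $\rho$ of order $(p/n)^{1/2}$, we have $a\to0$ in (3), and $b$ is of order $p^{3/20}$.
By Corollary 1, S-DBDA has $e(1)+e(2)\le K\exp(-cp^{3/10})$.

\section{Proofs}

We repeatedly use Weyl's inequality: if two symmetric matrices differ by rank at most $q$, the $j$-th largest eigenvalue of either is at least the $(j+q)$-th of the other.

Let $T=\Sigma+\mu\mu^T$ and $\xi_{is}=\ell_i^{1/2}(\bar x_{i,s}-\mu_i)$.
The $\xi_{is}$ are independent and centered, with covariance matrices $\Sigma_i$.
The space $\cD_0$ consists of the vectors $\sum_{i,s}\beta_{is}\xi_{is}$ with $\sum_s\beta_{is}=0$ for each $i$. Also
\[
\eta:=d-\mu=\sum_{i,s}\gamma_{is}\xi_{is},\qquad \gamma_{is}=\frac{(-1)^i}{r\ell_i^{1/2}},\qquad
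\Var(\eta)=\sum_i\frac{\Sigma_i}{r\ell_i}\preceq\frac{4\Sigma}{n}. \tag{13}
\]

The $\xi_{is}$ inherit (B-i) with the constant $\kappa/4$.
Indeed, for centered i.i.d.\ variables $Y_1,\dots,Y_\ell$ and independent random signs $\varepsilon_j$, symmetrization, Jensen's inequality and H\"older's inequality give
\[
2E\Big|\sum Y_j\Big|\ge E\Big|\sum\varepsilon_j|Y_j|\Big|\ge E|Y_1|\,E\Big|\sum\varepsilon_j\Big|\ge E|Y_1|(\ell/3)^{1/2}.
\]
They inherit (B-ii) with the constant $\nu+2$, because the diagonal terms and the distinct cross terms in the expansion of $\xi_{is}^TM\xi_{is}$ are uncorrelated.

\subsection{Proof of Theorem 2}

\begin{lemma}
Let $\zeta_1,\dots,\zeta_R$ be centered i.i.d.\ vectors with covariance matrix $C$, such that $E|v^T\zeta_1|\ge\kappa\|v\|_C$ for all $v$, where $\kappa\le1$.
There is a constant $c_2>0$ such that, if $q+1\le c_2R$, then with probability at least $1-e^{-cR}$,
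\[
t^2+\|v\|_C^2\le\frac KR\Big\{\sum_{j=1}^R(t+v^T\zeta_j)^2+\tr_q(C)\|v\|^2\Big\}\quad\text{for all } t,v. \tag{14}
\]
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of $(t,v)$ with $t^2+\|v\|_C^2=1$ and $\tr_q(C)\|v\|^2\le c_2R$.
For such a pair put $Y_j=t+v^T\zeta_j$.
We have $E|Y_1|\ge|t|$, and so $2E|Y_1|\ge E|v^T\zeta_1|\ge\kappa\|v\|_C$.
Hence $E|Y_1|\ge\kappa':=\kappa/3$.
Let $\phi(y)=\min\{|y|,1/(2\kappa')\}$.
Since $|y|-\phi(y)\le\kappa'y^2/2$ and $EY_1^2=1$, we get $E\phi(Y_1)\ge\kappa'/2$.

Split $v$ into its component along the first $q$ eigenvectors of $C$ and the remainder.
Apply Schwarz's inequality to $t$ and the first component in the norm $(t^2+\|\cdot\|_C^2)^{1/2}$, and to the remainder in the Euclidean norm. This gives
\[
E\sup_{\mathcal T}\Big|\frac1R\sum_j\varepsilon_jY_j\Big|
\le\Big(\frac{q+1}{R}\Big)^{1/2}+\sup_{\mathcal T}\Big(\frac{\tr_q(C)\|v\|^2}{R}\Big)^{1/2}\le2c_2^{1/2}.
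\]
By symmetrization and contraction (Ledoux and Talagrand, 1991), the variable $V=\sup_{\mathcal T}|R^{-1}\sum_j\phi(Y_j)-E\phi(Y_1)|$ has mean at most $8c_2^{1/2}$.
Choose $c_2$ so that this equals $\kappa'/8$.
As $\phi$ is bounded, the bounded differences inequality gives $V\le\kappa'/4$ with probability at least $1-e^{-cR}$.
On that event $R^{-1}\sum_jY_j^2\ge(\kappa'/4)^2$ throughout $\mathcal T$.
By homogeneity, (14) follows for all multiples of pairs in $\mathcal T$.
Every other pair satisfies $t^2+\|v\|_C^2\le\tr_q(C)\|v\|^2/(c_2R)$.
\end{proof}

\begin{lemma}
Assume (B-i) and (8), with $c_0$ small enough. With probability at least $1-2e^{-cr}$,
\[
\min_{v\in\cD_0}\|\eta-v\|_T^2\le K\omega_k
\quad\text{and}\quad
\min_{v\in\cD_0}\|\Sigma^{1/2}u-v\|_T^2\le\frac{K\Psi_k\|u\|^2}{r}\ \text{ for all } u. \tag{15}
\]
\end{lemma}

\begin{proof}
Apply Lemma 1 with $q=k+1$ to $T^{1/2}\xi_{i1},\dots,T^{1/2}\xi_{ir}$, for each $i$.
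Their covariance matrix $C_i=T^{1/2}\Sigma_iT^{1/2}$ has the same eigenvalues as $\Sigma_i^{1/2}T\Sigma_i^{1/2}$.
The latter differs from $\Sigma_i^{1/2}\Sigma\Sigma_i^{1/2}$ by rank at most one, so $\tr_{k+1}(C_i)\le\psi_i$.

Let $g$ be orthogonal to $T^{1/2}\cD_0$, with $\|g\|\le1$.
Then $g^TT^{1/2}\xi_{is}$ has a value $t_i$ that does not depend on $s$.
Taking $t=-t_i$ and $v=g$ in (14), we obtain $t_i^2+g^TC_ig\le K\psi_i/r$. Therefore
\begin{gather*}
(g^TT^{1/2}\eta)^2=(t_2\ell_2^{-1/2}-t_1\ell_1^{-1/2})^2\le K\omega_k,\\
(g^TT^{1/2}\Sigma^{1/2}u)^2\le\|u\|^2g^T(C_1+C_2)g/2\le K\Psi_k\|u\|^2/r .
\end{gather*}
For any $w$, the supremum of $g^TT^{1/2}w$ over such $g$ equals $\min_{v\in\cD_0}\|w-v\|_T$. This proves (15).
\end{proof}

We now prove the theorem, assuming as we may that $D_k>0$.
Let $E_i$ denote expectation over a new observation $x$ from $\pi_i$, and put
\[
L(f)=\frac12\sum_iE_i\{(-1)^i-f(x)\}^2,\qquad L_m(f)=\frac1{2m}\sum_{i,j}\{(-1)^i-f(x_{ij}')\}^2 .
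\]
Fix $0<D<D_k$. Choose $(\alpha,u)$ in (7) with $\mu^Tw=2$ and denominator at most $4/D$.
Since $w=\alpha d-\alpha\eta+\Sigma^{1/2}u$, on the event (15) there is $w_*\in\cD$, determined by the block means, with $\|w_*-w\|_T^2\le K/D$.
For $f_*(x)=w_*^T\{x-(\mu_1+\mu_2)/2\}$ we then have
\[
L(f_*)=\{\mu^T(w-w_*)\}^2/4+\|w_*\|_\Sigma^2\le K/D .
\]

Condition on the block means.
Apply Lemma 1 with $q=2r-1$ to the orthogonal projections of $x_{ij}'-\mu_i$ onto $\cD$. The term $\tr_q$ vanishes.
So with probability at least $1-2e^{-cm}$,
\[
E_if(x)^2\le\frac Km\sum_jf(x_{ij}')^2\quad\text{for } i=1,2 \text{ and all } f(x)=t+v^Tx,\ v\in\cD. \tag{16}
\]
By Pythagoras' theorem, the empirical mean square of $\widetilde W-f_*$ is at most $L_m(f_*)$.
Hence, on the events (15) and (16),
\[
L(\widetilde W)\le2L(f_*)+KL_m(f_*). \tag{17}
\]
A misclassification of $x_0\in\pi_i$ forces $|(-1)^i-\widetilde W(x_0)|\ge1$.
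The sum of the two conditional error rates is thus at most $2L(\widetilde W)$.
Given the block means, $L_m(f_*)$ has mean $L(f_*)$.
Taking expectations in (17), adding the probabilities of the exceptional events and letting $D\uparrow D_k$, we obtain the first assertion.

Now assume (B-iii).
A centered linear form $Y$ with variance $\sigma^2>0$ satisfies $E\exp\{Y^2/(4\nu\sigma^2)\}\le\sqrt2$.
By Chernoff's bound, $L_m(f_*)\le KL(f_*)$ with conditional probability at least $1-2e^{-m}$.
Then (17) gives $L(\widetilde W)\le K/D$.
We may assume that $K/D\le1/8$, since otherwise the claim holds after enlarging the constant.
In that case $(-1)^i\widetilde W(x)$ has mean at least $1/2$ and variance at most $2K/D$ under $\pi_i$.
By (B-iii), it is nonpositive with probability at most $e^{-cD}$. \qed

\subsection{Proof of Proposition 1}

Let $\theta=b/(1+a)$ and
\[
w_\rho=(\Sigma+\theta\rho I)(\Sigma^2+\rho^2I)^{-1}\mu,\qquad
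v_\rho=(\rho I-\theta\Sigma)(\Sigma^2+\rho^2I)^{-1}\mu .
\]
Direct calculation gives $\mu^Tv_\rho=b-\theta a=\theta$ and $\mu^Tw_\rho=a+\theta b=\Gamma(\rho)$.
It also gives the first two identities in
\[
\mu=\Sigma w_\rho+\rho v_\rho,\qquad \rho w_\rho=\Sigma v_\rho+\theta\mu=Tv_\rho,\qquad
\Gamma(\rho)=\|w_\rho\|_\Sigma^2+\|v_\rho\|_T^2. \tag{18}
\]
The third follows on multiplying the first by $w_\rho^T$.
For $w=\alpha\mu+\Sigma^{1/2}u$ we have
\[
\mu^Tw=w_\rho^T\Sigma w+\theta(\rho\alpha)+(\Sigma^{1/2}v_\rho)^T(\rho u).
\]
By Schwarz's inequality, the ratio in (9) is at most $\Gamma(\rho)$.
Equality holds at $\alpha=\theta/\rho$ and $u=\Sigma^{1/2}v_\rho/\rho$, where $w=w_\rho$.
The comparison of $\Gamma(\rho)$ and $\Gamma(\rho/t)$ is immediate from (9).
The last claim follows from $S\le a+b\le2S$, $\Gamma(\rho)\le a+b^2$ and $1+\Gamma(\rho)\ge\max\{a,2b\}$. \qed

\subsection{Proof of Theorem 3}

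Write $\Psi=\Psi_k$ and $\delta^2=\Psi/n$. By (N-ii), both $\delta_i$ are of exact order $\delta$.
Inequalities below are understood to hold with probability tending to one.

\medskip\noindent\emph{Step 1: a Gram matrix.}
Let $\Xi$ be the matrix with the $2r$ columns $\Sigma^{1/2}A\xi_{is}$.
The covariance matrix of such a column has norm at most $2\lambda_{k+1}^2$, and its trace $\tau_i$ is of exact order $\Psi$.
We claim that
\[
\|\Xi^T\Xi-\operatorname{diag}(\tau_1I_r,\tau_2I_r)\|=o_P(\Psi). \tag{19}
\]
By (B-ii), each diagonal entry has variance at most $K\lambda_{k+1}^2\Psi$.
The largest deviation on the diagonal therefore has mean at most $K(r\lambda_{k+1}^2\Psi)^{1/2}=o(\Psi)$.

For the off-diagonal part $H$ we use decoupling, as in Vershynin (2012).
Let $J$ be a uniformly random subset of the columns.
An ordered pair of distinct columns lies in $J\times J^c$ with probability $1/4$, so $E\|H\|\le4E\|\Xi_J^T\Xi_{J^c}\|$.
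We use the following inequality (Tropp, 2016). For independent random vectors $y_l\in\mathbb R^q$ and an absolute constant $K$,
\[
E\Big\|\sum_ly_ly_l^T\Big\|\le2\Big\|\sum_lEy_ly_l^T\Big\|+K\log(2q)\,E\max_l\|y_l\|^2 .
\]
Given $J$ and $\Xi_J$, the columns $y_l$ of $\Xi_J^T\Xi_{J^c}$ are independent and centered.
Their covariance matrices have norm at most $\chi=2\lambda_{k+1}^2\|\Xi_J\|^2$.
Hence $\|y_l\|^2$ has mean at most $2r\chi$ and, by (B-ii), variance at most $Kr\chi^2$.
It follows that $E\max_l\|y_l\|^2\le Kr\chi$. We conclude that
\[
E\|H\|\le K\{(r\log r)\lambda_{k+1}^2E\|\Xi\|^2\}^{1/2}=o\{(\Psi E\|\Xi\|^2)^{1/2}\}.
\]
As $E\|\Xi\|^2$ is finite and at most $K\Psi+E\|H\|$, it is $O(\Psi)$.
Thus $E\|H\|=o(\Psi)$, which proves (19).

Let $v=\sum\beta_{is}\xi_{is}\in\cD_0$, with $\sum_s\beta_{is}=0$ for each $i$.
By (19), $\|v\|_\Sigma^2\ge\|\Xi\beta\|^2\ge c\Psi\|\beta\|^2$.
The vector $\gamma$ in (13) has $\|\gamma\|^2$ of exact order $1/n$, and $\beta^T\operatorname{diag}(\tau_1I_r,\tau_2I_r)\gamma=0$.
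So $\|A\eta\|_\Sigma=\|\Xi\gamma\|$ is of exact order $\delta$. Moreover, uniformly in $v\in\cD_0$,
\[
|v^T\Sigma A\eta|=|\beta^T\Xi^T\Xi\gamma|=o_P(\delta)\|v\|_\Sigma
\qquad\text{and}\qquad |\mu^Tv|=o_P(1)\|v\|_\Sigma. \tag{20}
\]
For the second relation, use $|\mu^Tv|\le\|\beta\|\{\sum_{i,s}(w_0^T\xi_{is})^2\}^{1/2}+\|u_0\|\|v\|_\Sigma$.
The sum in braces has mean $2r\|w_0\|_\Sigma^2=o(\Psi)$.

\medskip\noindent\emph{Step 2: a direction in $\cD$ that avoids the spikes.}
Write $(I-A)\eta=\Sigma^{1/2}u_1$ with $u_1=\sum_{j\le k}\lambda_j^{-1/2}h_jh_j^T\eta$.
By (13), $E\|u_1\|^2\le4k/n=o(r/n)$.
We have $d=w_0+A\eta+\Sigma^{1/2}(u_0+u_1)$, and (15) holds for all $u$ simultaneously.
So there is $w_*\in d+\cD_0$, determined by the block means, with $\|w_*-w_0-A\eta\|_T=o_P(\delta)$.
In addition,
\[
\Var(\mu^TA\eta)\le4\|A\mu\|_\Sigma^2/n\le8(\|w_0\|_\Sigma^2+\lambda_{k+1}^2\|u_0\|^2)/n=o(\delta^2).
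\]
It follows that
\[
\|w_*-A\eta\|_\Sigma=o_P(\delta)\qquad\text{and}\qquad \mu^Tw_*=\Delta_0+o_P(\delta). \tag{21}
\]
By (20) and (21), $\|w_*\|_\Sigma$ is of exact order $\delta$, and $|v^T\Sigma w_*|=o_P(\delta)\|v\|_\Sigma$ uniformly on $\cD_0$. Hence
\[
\|\alpha w_*+v\|_\Sigma\ge c(|\alpha|\delta+\|v\|_\Sigma)\quad\text{for all }\alpha\in\mathbb R,\ v\in\cD_0. \tag{22}
\]
In particular $d\notin\cD_0$, and $\|\cdot\|_\Sigma$ is a norm on $\cD$.
Put $|g|_*=\sup\{g^Tw:w\in\cD,\ \|w\|_\Sigma\le1\}$ and $\theta=\mu^Tw_*/\|w_*\|_\Sigma^2$.
By (N-iii), $\theta\delta\ge c$.
The vector $\mu-\theta\Sigma w_*$ is orthogonal to $w_*$, so (20) to (22) give
\[
|\mu-\theta\Sigma w_*|_*=\theta\delta\cdot o_P(1). \tag{23}
\]

\medskip\noindent\emph{Step 3: the fitted direction.}
Let $\bar x_i'$ be the held-out means, let $\hat\mu=\bar x_2'-\bar x_1'$, and let $\hat\Sigma$ be the pooled held-out covariance matrix with divisor $2m$.
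Condition on the block means and expand in a $\Sigma$-orthonormal basis of $\cD$.
This gives $E|\bar x_i'-\mu_i|_*^2\le4r/m\to0$.
Linear forms have bounded kurtosis, so the same expansion gives $|(\hat\Sigma-\Sigma)w_*|_*=O_P\{(r/m)^{1/2}\}\|w_*\|_\Sigma$.
By (16), applied to $f(x)=w^T(x-\bar x_i')$, we have $\|w\|_{\hat\Sigma}^2\ge c\|w\|_\Sigma^2$ on $\cD$.

Let $w_F\in\cD$ be Fisher's direction, defined by $\hat\Sigma w_F-\hat\mu\perp\cD$. The preceding bounds and (23) give
\[
\|w_F-\theta w_*\|_\Sigma\le K|\hat\mu-\theta\hat\Sigma w_*|_*=\theta\delta\cdot o_P(1).
\]
Solving (6), we find $\hat w=2w_F/(4+\|w_F\|_{\hat\Sigma}^2)$ and $\hat t=-\hat w^T(\bar x_1'+\bar x_2')/2$.
By (22), $\hat\alpha>0$ and $\hat w/\hat\alpha=w_*+v$ for some $v\in\cD_0$ with $\|v\|_\Sigma=o_P(\delta)$.
In view of (20), the relations (21) also hold for $\hat w/\hat\alpha$.
Since $x_0\in\pi_i$ is independent of the training data,
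\[
\widetilde W(x_0)/\hat\alpha=(-1)^i\Delta_0/2+(x_0-\mu_i)^TA\eta+o_P(\delta).
\]

\medskip\noindent\emph{Step 4: the limit.}
Given $x_0$, the variable $(x_0-\mu_i)^TA\eta$ is a sum of $2r$ independent centered terms, by (13).
They have bounded kurtosis and are identically distributed within each population.
The fourth-moment Lyapunov ratio is thus at most $K/r$.
The conditional variance is $(x_0-\mu_i)^TM(x_0-\mu_i)$, where $M=A\Var(\eta)A$.
Its mean is $\delta_i^2\{1+o(1)\}$, because $r\ell_l/n_l\to1$.
By (B-ii), its variance is at most $K(\lambda_{k+1}^2/n)\delta^2=o(\delta^4)$.
Hence $(x_0-\mu_i)^TA\eta/\delta_i$ converges in distribution to $N(0,1)$.
The distribution functions converge uniformly, which gives (11). \qed

\subsection{Proofs of Theorems 4 and 5}

The plan is to move $x_0$ in a direction orthogonal to the training data. Only its norm can reveal such a move.

\begin{lemma}
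Let $Q$ be the squared norm of a Gaussian vector with any mean and covariance matrix $C\ne0$.
Let $\varphi:\mathbb R\to[0,1]$ be measurable, and let $s\in\mathbb R$.

(a) If $s^2\le\tr(C^2)/2$, then $E\varphi(Q)+E\{1-\varphi(Q+s)\}\ge1/24$.

(b) $|E\varphi(Q+s)-E\varphi(Q)|\le(|s|+2\|C\|)/\{\tr(C^2)\}^{1/2}$.
\end{lemma}

\begin{proof}
Up to an additive constant, $Q=z^TCz+2\beta^Tz$, where $z$ is standard normal and $\beta$ is fixed.
Put $U=\|\nabla Q\|^2=4\|Cz+\beta\|^2$ and $\sigma^2=EU=4\{\tr(C^2)+\|\beta\|^2\}$.
Gaussian moment formulas give $EU^2\le3\sigma^4$ and $\Var(U)\le16\|C\|^2\sigma^2$.
The variable $V=z^T\nabla Q-2\tr C$ satisfies $EV^2=8\tr(C^2)+4\|\beta\|^2\le2\sigma^2$.

The function $F(t)=\int_t^{t+s}\varphi$ is Lipschitz and bounded by $|s|$, and $Q$ has a density.
Gaussian integration by parts gives
\[
|E[\{\varphi(Q+s)-\varphi(Q)\}U]|=|E\{F(Q)V\}|\le\sqrt2\,|s|\sigma. \tag{24}
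\]
Part (b) follows, since $E|U/\sigma^2-1|\le4\|C\|/\sigma$.
For (a), let $f=\varphi(Q)+1-\varphi(Q+s)\in[0,2]$.
By (24), $E(fU)\ge\sigma^2/2$.
Hence $\sigma^4/4\le Ef^2\,EU^2\le6\sigma^4Ef$.
\end{proof}

After a translation, both $\mu_i$ are multiples of $\mu$.
The $p\times N$ training matrix is then $X=\mu y^T+\Sigma^{1/2}Z$, where $y\in\mathbb R^N$ is fixed and $Z$ has independent $N(0,1)$ entries.
Given $X$, a distance-based rule allocates $x_0$ to $\pi_2$ with some probability $\varphi(X^Tx_0,\|x_0\|^2)$.

\begin{lemma}
Let $v\in\mathbb R^p$ be fixed. Let $q\ge0$ and $B\ge N+2$ be integers with $\Psi_{q+B+1}>0$.
There is a vector $u_1\in\operatorname{span}\{h_j:j>q\}$, determined by $X$, such that almost surely $X^T(v-\Sigma^{1/2}u_1)=0$ and $\mu^T\Sigma^{1/2}u_1=0$, and
\[
E\|u_1\|^2\le\frac{B}{B-N-1}\cdot\frac{\|y\|^2(\mu^Tv)^2+N\|v\|_\Sigma^2}{\Psi_{q+B+1}}.
\]
\end{lemma}

\begin{proof}
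Let $\Pi$ project onto the orthogonal complement of $h_1,\dots,h_q$, $\Sigma^{1/2}\mu$ and $\Sigma^{3/2}v$.
The eigenvalues $\chi_1\ge\chi_2\ge\cdots$ of $\Sigma\Pi\Sigma$ satisfy $\chi_j\ge\lambda_{j+q+2}^2$, where $\chi_j=0$ for $j>p$.
We can write $G=Z^T\Sigma\Pi\Sigma Z=\sum_j\chi_jz_jz_j^T$ with independent standard normal $z_j\in\mathbb R^N$.
Grouping the indices into consecutive runs of length $B$ gives $G\succeq\sum_{s\ge1}\chi_{sB}G_s$, where the $G_s$ are standard Wishart matrices with $B$ degrees of freedom.
Also
\[
\bar\chi:=\sum_{s\ge1}\chi_{sB}\ge B^{-1}\sum_{j\ge B}\chi_j\ge\Psi_{q+B+1}/B .
\]
So $G$ is almost surely invertible.
The matrix inverse is operator convex and $EG_s^{-1}=I/(B-N-1)$. Hence $EG^{-1}\preceq I/\{\bar\chi(B-N-1)\}$.

Put $u_1=\Pi\Sigma ZG^{-1}X^Tv$. It is determined by $X$, because $\Pi\Sigma Z=\Pi\Sigma^{1/2}X$.
It satisfies the two required identities, and $\|u_1\|^2=(X^Tv)^TG^{-1}X^Tv$.
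The vector $X^Tv=(\mu^Tv)y+Z^T\Sigma^{1/2}v$ is independent of $\Pi\Sigma Z$, since $\Pi\Sigma^{3/2}v=0$.
Taking expectations completes the proof.
\end{proof}

\noindent\emph{Proof of Theorem 4.}
Write $\Gamma=\Gamma_{4N}$. We may assume that $0<\Gamma<\infty$.
If $\Psi_{4N}=0$, then (3) shows that $\mu$ is in the range of $\Sigma$ and that $\Gamma$ is the squared Mahalanobis distance.
The Bayes bound $2\Phi(-\Gamma^{1/2}/2)$ then proves the claim.

Suppose that $\rho^2=\Psi_{4N}/(4N)>0$. Take $\mu_i=(-1)^i\mu/2$, so that $\|y\|^2=N/4$.
Apply Lemma 4 with $v=\rho v_\rho$, $q=N+1$ and $B=2N$.
By (18), $E\|u_1\|^2\le3N\rho^2\Gamma/\Psi_{4N}=3\Gamma/4$.
Thus $\|u_1\|^2\le\Gamma$ with probability at least $1/4$. Fix such an $X$, and put
\[
g=\rho v_\rho-\Sigma^{1/2}u_1,\qquad u=\Sigma^{1/2}w_\rho+u_1 .
\]
Then $X^Tg=0$, $\mu=g+\Sigma^{1/2}u$ and $\|u\|^2\le4\Gamma$. Also
\[
\|g\|_\Sigma\le(\rho+\lambda_{N+2})\Gamma^{1/2}\le2(\Gamma\Psi_{N+1})^{1/2}.
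\]

Consider first the modified test distributions $x_0=(-1)^ig/2+\epsilon$, with $\epsilon\sim N_p(0,\Sigma)$.
For both values of $i$ we have $X^Tx_0=X^T\epsilon$, while $\|x_0\|^2=\|\epsilon\|^2+\|g\|^2/4+(-1)^ig^T\epsilon$.
Given $X^T\epsilon$ and $g^T\epsilon$, the vector $\epsilon$ is Gaussian.
Its covariance matrix $C$ differs from $\Sigma$ by rank at most $N+1$, so $\tr(C^2)\ge\Psi_{N+1}$.
The difference $s=2g^T\epsilon$ between the two squared norms is centered normal with variance at most $16\Gamma\Psi_{N+1}$.
Hence $s^2\le\Psi_{N+1}/2$ with probability at least $c(1+\Gamma)^{-1/2}$.
By Lemma 3(a), the error rates $e'(i)$ under the modified distributions satisfy
\[
e'(1)+e'(2)\ge c(1+\Gamma)^{-1/2}.
\]

The true and modified means differ by $\pm\Sigma^{1/2}u/2$.
Each likelihood ratio therefore has second moment at most $\exp(\|u\|^2/4)\le e^{\Gamma}$.
By Schwarz's inequality, the true conditional error rates are at least $e^{-\Gamma}e'(i)^2$.
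Averaging over $X$ gives $e(1)+e(2)\ge ce^{-\Gamma}/(1+\Gamma)\ge ce^{-2\Gamma}$. \qed

\medskip\noindent\emph{Proof of Theorem 5.}
Here $\delta_1^2=\delta_2^2=N\Psi_k/(n_1n_2)$.
Passing to subsequences, we may assume that $\Delta_0/\delta_1$ is bounded, since the claim is trivial when it diverges.
Take $\mu_1=-n_2\mu/N$ and $\mu_2=n_1\mu/N$, so that $\|y\|^2=n_1n_2/N$.
Choose $B$ with $B/N\to\infty$ and $B\lambda_{k+1}^2=o(\Psi_k)$. Then $\Psi_{k+B+1}/\Psi_k\to1$.
Lemma 4 with $v=w_0$ and $q=k$ gives $E\|u_1\|^2\le\Delta_0^2/\delta_1^2+o(1)$.

Put $g=w_0-\Sigma^{1/2}u_1$ and $u=u_0+u_1$.
Then $X^Tg=0$, $\mu=g+\Sigma^{1/2}u$ and $E\|u\|\le\Delta_0/\delta_1+o(1)$.
The three quantities
\[
\|g\|_\Sigma\le\|w_0\|_\Sigma+\lambda_{k+1}\|u_1\|,\qquad g^T\mu=\Delta_0,\qquad \|g\|^2=g^T\mu-g^T\Sigma^{1/2}u
\]
are all $o_P(\Psi_k^{1/2})$.

Replace $x_0=\mu_2+\epsilon$ by $x_0-g$.
This leaves $X^Tx_0$ unchanged and lowers $\|x_0\|^2$ by $s=2g^T(\mu_2+\epsilon)-\|g\|^2=o_P(\Psi_k^{1/2})$.
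Condition on $X$, $X^T\epsilon$, $g^T\epsilon$ and $(I-A)\epsilon$.
The conditional covariance matrix $C$ of $\epsilon$ satisfies $C\preceq A\Sigma$, and it differs from $A\Sigma$ by rank at most $N+1$.
Thus $\|C\|\le\lambda_{k+1}$ and $\tr(C^2)\ge\Psi_{k+N+1}=\Psi_k\{1-o(1)\}$.
By Lemma 3(b) and bounded convergence, the replacement changes $e(2)$ by $o(1)$.

After the replacement, the two test distributions given $X$ are $N_p(\mu_1,\Sigma)$ and $N_p(\mu_1+\Sigma^{1/2}u,\Sigma)$.
By the Neyman--Pearson lemma, their error rates sum to at least $2\Phi(-\|u\|/2)$.
The function $t\mapsto\Phi(-t/2)$ is convex and decreasing on $[0,\infty)$, so Jensen's inequality finishes the proof. \qed

\subsection{Proof of Proposition 2}

Take $w_0=A_*\mu_A$. Then
\[
\|w_0\|_{\Sigma_i}^2=\mu_A^T\Sigma_{i,A*}\mu_A,\qquad
\mu^Tw_0=\Delta_A+(\mu_1+\mu_2)^T(A_1-A_2)\mu_A/2. \tag{25}
\]
The vector $\mu-w_0=P_2\mu_2-P_1\mu_1+(P_1+P_2)\mu_A/2$ is a fixed linear combination of the $P_i\mu_l$ and the $P_iP_l\mu_l$.
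By the second part of (AY-i), $P_i\mu_l=\Sigma_i^{1/2}u_{il}$ with $\|u_{il}\|^2=O(1/n)$.
Next, $P_iP_l\mu_l=P_i\Sigma_l^{1/2}u_{ll}=\Sigma_i^{1/2}u_{il}'$, where the first part of (AY-i) gives
\[
\|u_{il}'\|^2=\sum_{s\le k_i}\frac{(h_{i(s)}^T\Sigma_l^{1/2}u_{ll})^2}{\lambda_{i(s)}}=O(\|u_{ll}\|^2).
\]
Since $\Sigma_i\preceq2\Sigma$, every $\Sigma_i^{1/2}u$ equals $\Sigma^{1/2}u'$ for some $u'$ with $\|u'\|^2\le2\|u\|^2$. Therefore
\[
\mu=w_0+\Sigma^{1/2}u_0\quad\text{with}\quad\|u_0\|^2=O(1/n). \tag{26}
\]
Let $\bar\Sigma=(\Sigma_{1,A}+\Sigma_{2,A})/2$ and $\tau=\tr(\bar\Sigma^2)$.
The matrix $\Sigma-\bar\Sigma$ is positive-semidefinite of rank at most $k$, so
\[
\lambda_{k+1}\le\|\bar\Sigma\|\qquad\text{and}\qquad\tau-k\|\bar\Sigma\|^2\le\Psi_k\le\tau. \tag{27}
\]

(a) The matrix $I-A_*A_l$ has rank at most $k$.
With $\|\cdot\|_F$ the Frobenius norm, the Eckart--Young theorem gives
\[
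\psi_l\le\|\Sigma^{1/2}A_*A_l\Sigma_l^{1/2}\|_F^2=\frac12\sum_i\tr(\Sigma_{i,A*}\Sigma_{l,A}).
\]
Hence $\omega_k=o(\Delta_A^2)$ by (AY-ii).
By (27), (M-i) and (AY-ii), $\Psi_k=O(\max_i\lambda_{i(1)}^2)=o(n^2\Delta_A^2)$.
As $r$ is of order $n$, (26) gives $\Psi_k\|u_0\|^2/r=o(\Delta_A^2)$.
By (25), $\|w_0\|_\Sigma^2=o(\Delta_A^2)$ and $\mu^Tw_0/\Delta_A\to1$.
Taking $\alpha=1$ and $u=-u_0$ in (7) shows that $D_k\to\infty$.

(b) By (AY-iii), every $\tr(\Sigma_{i,A}\Sigma_{l,A})$ is of exact order $\tau$.
By (M-i) and (27), $\Psi_k/\tau\to1$ and $\lambda_{k+1}^2=o(\tau)$.
Consider
\[
\Sigma_i^{1/2}A\Sigma_l^{1/2},\qquad \Sigma_i^{1/2}A_iA_l\Sigma_l^{1/2},\qquad \Sigma_i^{1/2}A_*A_l\Sigma_l^{1/2}.
\]
Their squared Frobenius norms are $\tr(A\Sigma_iA\Sigma_l)$, $\tr(\Sigma_{i,A}\Sigma_{l,A})$ and $\tr(\Sigma_{i,A*}\Sigma_{l,A})$.
The first two matrices have operator norm $o(\tau^{1/2})$.
By (AY-iii), the operator norm of the third is negligible relative to its Frobenius norm.
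Any two of them, say $F$ and $G$, differ by bounded rank, so $\|F-G\|_F=O(\|F\|+\|G\|)$.
The three traces are thus asymptotically equivalent.

This gives the second part of (N-ii).
It also gives $\delta_i/\delta_{oi,A}\to1$, since the remaining terms of $\delta_{oi,A}^2$ are $O(\tau/n^2)$.
Condition (N-i) and the first part of (N-ii) hold when $r\to\infty$ slowly enough.
Finally, (25), (26) and (AY-iii) give (N-iii), with $\Delta_0=\Delta_A+o(\delta_i)$. \qed

\end{document}
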